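# A Polynomial-Size MILP Reduction of Disjoint Bilinear Programs with a Nearly Optimal Number of Binary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeong, Sanner and Kumar reduce a disjointly constrained bilinear program (DBLP) to a mixed-integer linear program (MILP) by computing the function that remains when one block of variables is minimized out. Their output can be exponentially large. Complementarity reformulations have polynomial size, but use one binary variable per constraint. We determine, up to a lower-order additive term, the worst-case number of binary variables that a polynomial-size formulation of this function needs. Suppose that the data are rational, the retained variables are bounded, and the function never equals $-\infty$. Let the eliminated block have $p$ binary variables, $d$ continuous variables and $m>d$ inequalities, and put $N=2^p\Phi(m,d)$, where $\Phi$ is McMullen's bound on the number of vertices of a polytope. We prove that an exact formulation of polynomial size exists with $\log_2N+\log_2\log_2N+O(1)$ binary variables. A randomized polynomial-time algorithm finds one with high probability, and a deterministic one achieves $\log_2N+O(\sqrt{\log N\log m})$. For all $p,d,m$, some instance needs $\lceil\log_2N\rceil$ integer variables in any formulation, of any size. The results extend to explicitly listed case functions and to disjoint multilinear programs.

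**Keywords:** Bilinear programming · Mixed-integer formulations · Upper bound theorem

## 1 Introduction

We consider DBLPs with rational data, written as

$$
\begin{aligned}
\min_{x,\;y=(v,w)}\quad & c^\top x+x^\top Qy+e^\top y\\
\text{s.t.}\quad & x\in\mathcal X,\qquad Bv+Dw\le b,\quad v\in\mathbb R^d,\quad w\in\{0,1\}^p .
\end{aligned}\tag{1}
$$

The set $\mathcal X\subseteq\mathbb R^{n_x}_{\ge0}$ is given by linear inequalities, and $p_x$ of its coordinates are binary. The $m$ rows of $B$ include the sign constraints $v\ge0$. Minimizing over $y$ leaves a *value function* $g(x)$. Logarithms are to base two.

Jeong, Sanner and Kumar [11, Proposition 1 and Corollary 1] compute $g$ in piecewise linear form by symbolic variable elimination (SVE), and so reduce (1) to a MILP. Their theorem also covers piecewise bilinear objectives, and they propose multilinear programs as future work. They give no size bound. SVE writes down every linear piece of $g$, and there can be exponentially many.

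Duality gives a more compact reduction. A continuous DBLP is a linear max-min problem [2], and the optimality conditions of a linear program can be modeled with one binary variable per inequality [8]. Buchheim [4] showed that the constants in this model can be computed in polynomial time. Together with the usual linearization of products with binary variables (see [10]), this approach eliminates $y$ using $p+m$ binary variables. Encoding the optimal basis, which is Buchheim's certificate, as a single number lowers the count to $p+\lceil\log\binom md\rceil$; this is a routine application of Lemma 1 below. We know of no better general bound for formulations of polynomial size. Logarithmic encodings of disjunctions [17] need an explicit list of the pieces. For the corresponding question about combinatorial polytopes, see [5].

We show that the right count is governed by McMullen's bound [13],

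$$
\Phi(m,d)=\binom{m-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{m-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1},\qquad m>d\ge1 .
$$

Put $N=2^p\Phi(m,d)$. *If $x$ ranges over a polytope on which $g>-\infty$, then $g$ has an exact polynomial-size formulation with $\log N+\log\log N+O(1)$ binary variables* (Proposition 2). *In the worst case, no formulation of $g$ has fewer than $\log N$* (Proposition 3). The table gives the leading terms for $p=0$ and $d\to\infty$.

| Method | Size | Binaries, $m=2d$ | Binaries, $m=d^2$ |
|---|---|---|---|
| Complementarity | polynomial | $2d$ | $d^2$ |
| Encoding a basis | polynomial | $2d$ | $d\log d$ |
| **Proposition 2** | polynomial | $1.377\ldots d$ | $\frac12d\log d$ |
| Worst-case lower bound | any | $1.377\ldots d$ | $\frac12d\log d$ |

Our construction with overhead $\log\log N$ is randomized. A deterministic construction already attains the leading terms in the table.

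The geometric starting point comes from the proofs of the upper bound theorem by McMullen [13] and Seidel [16]: a vertex is determined by half of a basis and one sign. We combine it with random sampling in the style of Clarkson and Shor [7] and Clarkson [6]. Our contribution is to turn these counting arguments into compact formulations, with almost no loss in the count and with no nondegeneracy assumption.

## 2 Selecting a Vertex with Half a Basis: A Worked Example

**Example 1.** Let $x\in[0,2]^3$, and minimize $(x-\mathbf 1)^\top y$ over the hexagonal prism

$$
0\le y_1\le2,\qquad 0\le y_2\le2,\qquad -1\le y_1-y_2\le1,\qquad 0\le y_3\le1 .
$$

Here $m=8$ and $d=3$. Complementarity uses 8 binary variables, and encoding one of the 56 triples of rows uses 6.

Instead, we fix the auxiliary objective $y_1+2y_2+4y_3$, which does not depend on $x$. Three bits select a facet. A fourth bit says whether the auxiliary objective is minimized or maximized over that facet.

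Minimizing over the six side facets produces all bottom vertices except $(2,2,0)$. Maximizing over them produces all top vertices except $(0,0,1)$. The two missing vertices are the maximizer on the bottom facet and the minimizer on the top facet. Thus four bits reach all twelve vertices.

Once the bits are fixed, optimality for the auxiliary objective is a linear condition, by strong duality. Section 4.2 shows that the bilinear objective can then be evaluated linearly as well. Four binary variables therefore suffice, and the argument of Section 5 shows that three do not.

In higher dimensions there is a further saving. The vertex $(1,0,0)$ is the minimizer on the facet $y_1-y_2=1$, and hence on every smaller face of that facet which contains it. In general a vertex is recovered from a whole interval of faces, and we need to reach only one of them.

## 3 Case Functions and Their Formulations

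### 3.1 Case Representation

We use a multilinear version of the case form of [11]. Let $y=(y^1,\dots,y^r)$ consist of blocks $y^l=(v^l,w^l)\in\mathbb R^{d_l}\times\{0,1\}^{p_l}$. A *case function* is

$$
f(x,y)=\min\{f_i(x,y):\ i\in[s],\ x\in X_i,\ y\in Y_i\},\qquad \min\emptyset=\infty, \tag{2}
$$

with the following explicitly listed rational data.

- Each $X_i$ is a polytope given by inequalities.
- Each $Y_i$ is a product $\prod_l Y_{il}$, where $Y_{il}$ is defined by $m_{il}>d_l\ge1$ inequalities $B_{il}v^l+D_{il}w^l\le b_{il}$, and $B_{il}$ has rank $d_l$.
- Each $f_i$ is a polynomial, given by its monomials, that is affine in each of $x,y^1,\dots,y^r$ separately.

All inequalities are non-strict. Cases may overlap, and the sets $Y_i$ may be empty, unbounded or degenerate. In (1) the rank condition follows from the sign constraints, and a dummy row or variable ensures $m>d\ge1$. We put

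$$
g(x)=\inf_y f(x,y),\qquad N_i=\prod_{l=1}^r2^{p_l}\Phi(m_{il},d_l),\qquad N=\sum_{i=1}^sN_i .
$$

A DBLP with bounded $x$ has $s=r=1$. We take $X_1$ to be the linear relaxation of $\mathcal X$, and restore the integrality of $x$ at the end.

A *candidate* is a pair $(i,y)$ with $y\in Y_i$ such that each $v^l$ is a vertex of $\{v:B_{il}v\le b_{il}-D_{il}w^l\}$. Define

$$
\hat g(x)=\min\{f_i(x,y):(i,y)\text{ is a candidate and }x\in X_i\}. \tag{3}
$$

Then $\hat g(x)=g(x)$ whenever $g(x)>-\infty$. Indeed, fix everything except one vector $v^l$. What remains is a feasible linear program over a pointed polyhedron, and it is bounded below. So $v^l$ can be moved to a vertex without increasing $f_i$. Doing this for $l=1,\dots,r$ yields a candidate.

A *formulation* of a function $\gamma$ with $\beta$ binary variables is a rational polyhedron $\mathcal R$ such that

$$
t\ge\gamma(x)\iff (x,t,\xi,z)\in\mathcal R\ \text{ for some real vector }\xi\text{ and some }z\in\{0,1\}^\beta .
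$$

Its size is its total encoding length. "Polynomial" refers to the encoding length of (2).

### 3.2 Basic Operators

We use two standard devices. First, if $\alpha\in\{0,1\}$ and $|\xi|\le M$, then the product $\omega=\alpha\xi$ is described by

$$
|\omega|\le M\alpha,\qquad|\omega-\xi|\le M(1-\alpha). \tag{4}
$$

Second, a Boolean circuit can be written with continuous variables (see [18]). A NOT gate is $\omega=1-\alpha$. An AND gate is $\max(0,\alpha+\alpha'-1)\le\omega\le\min(\alpha,\alpha')$. If the inputs are binary, induction shows that every gate variable takes its Boolean value. Only the inputs need to be declared binary.

A *decoder* is a circuit that maps each $z\in\{0,1\}^\beta$ to a candidate or to "fail". It is *complete* if every candidate occurs as an output. We describe decoders as polynomial-time algorithms, which can be converted to circuits in polynomial time.

**Lemma 1.** *From a complete decoder with $\beta$ inputs, one can construct a formulation of $\hat g$ with $\beta$ binary variables, in time polynomial in the sizes of the decoder and of (2). For an incomplete decoder, the construction formulates a function that is everywhere at least $\hat g$.*

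*Proof.* Extend the circuit to output a success bit, an indicator bit for each case, and the binary digits of integers $a_*\ge1$ and $a_j^\pm\ge0$ such that the decoded candidate $(i,y)$ satisfies, for all $x$,

$$
a_*f_i(x,y)=(a_0^+-a_0^-)+\sum_j(a_j^+-a_j^-)x_j .
$$

Write the circuit with continuous gate variables and set the success bit to one. Restrict $x$ to a box containing all the $X_i$. Enforce the inequalities of $X_i$ when its indicator is one, using big-$M$ constants valid on the box.

Introduce $\tau$ with $t\ge\tau$, and impose the displayed equation with $\tau$ in place of $f_i(x,y)$. The box and the number of output digits give a bound on $|\tau|$ of polynomial encoding length. After expanding the integers into digits, every product is covered by (4).

For fixed $z$, the system is infeasible if the decoder fails. Otherwise it projects onto $\{(x,t):x\in X_i,\ t\ge f_i(x,y)\}$. Taking the union over $z$ and comparing with (3) proves both claims. ∎

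## 4 Compact Reduction of a DBLP to a MILP

We first make the observation of Example 1 precise. It gives a closed-form MILP in Section 4.2. Section 4.3 then removes almost all of the remaining redundancy.

### 4.1 Recovering a Vertex from an Interval of Faces

Let $P=\{v:Bv\le b'\}$, where $B\in\mathbb Z^{m\times d}$ has rank $d$ and rows $B_j$. Rational rows are scaled to be integral. Throughout, put

$$
k=\lfloor d/2\rfloor,\qquad n=m-d,\qquad \Delta=d!\,\bigl(\max_{j,j'}|B_{jj'}|\bigr)^d,\qquad\theta=\Delta+2,
$$

and let $h=(1,\theta,\dots,\theta^{d-1})^\top$. Every minor of $B$ has absolute value at most $\Delta$.

A *basis* is a set $A$ of $d$ linearly independent rows. Given $A$, write $h^\top=\sum_{j\in A}\lambda_jB_j$. Let $\sigma(A)=1$ if at most $k$ of the $\lambda_j$ are positive, and let $\sigma(A)=-1$ otherwise. Put

$$
K(A)=\{j\in A:\sigma(A)\lambda_j>0\}.
$$

Then $|K(A)|\le k$ if $\sigma(A)=1$, and $|K(A)|\le d-k-1\le k$ if $\sigma(A)=-1$. Let $K^+(A)$ be $K(A)$ enlarged to exactly $k$ elements by the first unused rows of $A$.

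For a vertex $v$, let $A(v)$ be the basis chosen greedily from its tight rows. For $S\subseteq[m]$, let $F_S$ be the face of $P$ on which the rows in $S$ are tight.

**Lemma 2.**

*(a) For every basis $A$ and every $j\in A$, we have $1/\Delta\le|\lambda_j|\le d\Delta\theta^{d-1}$.*

*(b) If a basis $A$ is tight at $v\in P$ and $K(A)\subseteq S\subseteq A$, then $v$ is the unique minimizer of $\sigma(A)h^\top v'$ over $v'\in F_S$.*

*(c) $P$ has at most $\Phi(m,d)$ vertices.*

Part (c) is the upper bound theorem. We include the argument of Alon and Kalai [1], because we need it for unbounded and lower-dimensional polyhedra.

*Proof.* (a) By Cramer's rule, $\lambda_j\det B_A$ is the value at $\theta$ of a nonzero integer polynomial whose coefficients are cofactors of $B_A$. By Cauchy's bound, its roots have modulus at most $1+\Delta<\theta$. The value is therefore a nonzero integer, of absolute value at most $d\Delta\theta^{d-1}$. Since $1\le|\det B_A|\le\Delta$, both bounds follow.

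(b) For $v'\in F_S$,

$$
\sigma(A)h^\top(v'-v)=\sum_{j\in A\setminus S}\sigma(A)\lambda_j\,(B_jv'-b'_j).
$$

Each coefficient $\sigma(A)\lambda_j$ in this sum is negative, and each $B_jv'-b'_j$ is nonpositive. So the sum is nonnegative. It vanishes only if all of $A$ is tight at $v'$, that is, only if $v'=v$.

(c) We use the skew Bollobás inequality of Frankl [9]. It states that if $|K_a|\le k'$, $|Z_a|\le n$ and $K_a\cap Z_a=\emptyset$ for all $a$, and $Z_a\cap K_{a'}\ne\emptyset$ for all $a<a'$, then there are at most $\binom{n+k'}{k'}$ pairs $(K_a,Z_a)$.

Fix a sign $\sigma$. List the vertices with $\sigma(A(v))=\sigma$ as $v_1,v_2,\dots$, in nondecreasing order of $\sigma h^\top v$. Put $K_a=K(A(v_a))$ and $Z_a=[m]\setminus A(v_a)$. If $a<a'$, then (b) gives $v_a\notin F_{K_{a'}}$, so $Z_a$ meets $K_{a'}$. Apply the inequality with $k'=k$ for $\sigma=1$ and with $k'=d-k-1$ for $\sigma=-1$. The two bounds sum to $\Phi(m,d)$. ∎

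Let $\mathrm{LP}(\sigma,S)$ be a deterministic polynomial-time routine that returns a vertex of $F_S$ minimizing $\sigma h^\top v$, and fails if there is none [15]. Every vertex it returns is a vertex of $P$.

### 4.2 A Closed-Form Reduction for Bilinear Programs

Suppose that both blocks of (1) have nonempty, bounded linear relaxations. Write the objective as $c^\top x+a(x)^\top v+a'(x)^\top w$, with $a$ and $a'$ affine. Let $M_1$ bound all entries of $b-Dw-Bv$ on the relaxation, and put

$$
M_2=1+d\Delta\theta^{d-1},\qquad M_3=d\Delta^2\max_{x\in X_1}\|a(x)\|_\infty .
$$

These constants can be computed by linear programming. Assign distinct words $\mathrm{bin}(j)\in\{0,1\}^{\lceil\log m\rceil}$ to the rows. Consider the following system, in which $x\in X_1$, $\sigma=2z_0-1$, and the binary variables are $w,z_0,z^1,\dots,z^k$:

$$
\begin{aligned}
&\eta^\ell\in\mathbb R^m_{\ge0},\quad \textstyle\sum_j\eta^\ell_j=1,\quad\sum_j\eta^\ell_j\,\mathrm{bin}(j)=z^\ell\quad(\ell\in[k]),\qquad u=\sum_\ell\eta^\ell\le\mathbf 1, &&\text{(5a)}\\
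&0\le b-Dw-Bv\le M_1(\mathbf 1-u), &&\text{(5b)}\\
&B^\top(\mu-M_2u)=-\sigma h,\qquad(b-Dw)^\top(\mu-M_2u)=-\sigma h^\top v, &&\text{(5c)}\\
&B^\top\pi=-a(x),\qquad0\le\pi\le M_3\mu,\qquad0\le\mu\le2M_2\mathbf 1, &&\text{(5d)}\\
&t\ge c^\top x+a'(x)^\top w-(b-Dw)^\top\pi. &&\text{(5e)}
\end{aligned}
$$

Constraint (5a) is the usual logarithmic encoding (see [17]). Every nonlinear term is the product of a bounded variable with $z_0$ or with an entry of $w$. We linearize these terms by (4).

**Proposition 1 (Closed form).** *Under these boundedness assumptions, (5) is a polynomial-size formulation of $g$ with $p+1+\lfloor d/2\rfloor\lceil\log m\rceil$ binary variables.*

*Proof.* Take a solution of (5). Vertices of a cube are extreme points, so each $\eta^\ell$ is a unit vector and $u$ is binary. Let $\zeta=b-Dw-Bv\ge0$. By (5b), $\zeta^\top u=0$. By (5c), $\zeta^\top(\mu-M_2u)=0$. Hence $\zeta^\top\mu=0$, and (5d) gives $\zeta^\top\pi=0$. It follows that

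$$
-(b-Dw)^\top\pi=-v^\top B^\top\pi=a(x)^\top v .
$$

So (5e) says that $t$ is at least the objective value at the feasible point $(v,w)$. Therefore $t\ge g(x)$.

Conversely, let $t\ge g(x)$, and choose an optimal $(v,w)$ in which $v$ is a vertex. By duality, $-a(x)$ is a nonnegative combination of tight rows. By Carathéodory's theorem these rows can be taken independent, and we extend them to a tight basis $A$. This gives $\pi\ge0$ supported on $A$, with $B^\top\pi=-a(x)$ and $\pi_j\le d\Delta\|a(x)\|_\infty$.

Choose the bits so that $\sigma=\sigma(A)$ and $u$ is the indicator vector of $K^+(A)$. Set $\mu_j=M_2u_j-\sigma\lambda_j$ on $A$, and $\mu_j=0$ elsewhere. Then (5a)–(5c) hold. By Lemma 2(a) and the definition of $K(A)$, we have $1/\Delta\le\mu_j\le2M_2$ on $A$, so (5d) holds. The right-hand side of (5e) equals $g(x)$. ∎

### 4.3 Nearly Optimal Reduction for Case Functions

We now use the whole interval in Lemma 2(b). Put $q=k/(n+k)$. The value $k$ is a mode of the binomial distribution with parameters $n+k$ and $q$, and $n+k+1\le m$. Hence, with $0^0=1$,

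$$
\binom{n+k}{k}q^k(1-q)^n\ge\frac1m . \tag{6}
$$

Using a random face directly would lose a polynomial factor in every block. The next lemma avoids this loss by rejection sampling.

**Lemma 3.** *There is a polynomial-time algorithm that reads polynomially many fair random bits, returns a candidate or fails, and returns each candidate with probability at least $1/(2N)$.*

*Proof.* First consider one polyhedron $P$ as in Section 4.1, with $V\ge1$ vertices. Write $\Phi=\Phi(m,d)$. Round $q$ down to a multiple $\tilde q$ of $2^{-\lceil\log 2m\rceil}$. If $k\ge1$, then $\tilde q\ge q(1-\frac1{2k})$. So $\tilde q^{\,k}\ge q^k/2$, which also holds for $k=0$.

A *trial* chooses a uniform sign $\sigma$, puts each row into $S$ independently with probability $\tilde q$, and runs $\mathrm{LP}(\sigma,S)$. If this returns $v$, the trial accepts $v$ exactly when

$$
\sigma=\sigma(A(v))\quad\text{and}\quad K^+(A(v))\subseteq S\subseteq A(v). \tag{7}
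$$

For a given vertex $v$, condition (7) itself forces the routine to return $v$, by Lemma 2(b). Thus all vertices are accepted with the same probability $\rho$. By (6) and $\Phi\ge\binom{n+k}k$,

$$
\rho=\tfrac12\tilde q^{\,k}(1-\tilde q)^n\ge\frac1{4m\Phi}.
$$

Run $T=8mr$ independent trials and return the first accepted vertex, failing if there is none. We have $(1-\alpha)^T\le1/(1+T\alpha)$ for $\alpha\in[0,1]$, and $V\le\Phi$ by Lemma 2(c). So each vertex is returned with probability

$$
\frac{1-(1-V\rho)^T}{V}\ \ge\ \frac1{V+1/(T\rho)}\ \ge\ \frac1{\Phi\,(1+\frac1{2r})}.
$$

For a case function, choose case $i$ with probability $N_i/N$ rounded down to a multiple of $2^{-\lceil\log 8N\rceil}$, and fail with the remaining probability. Case $i$ is chosen with probability at least $\frac78N_i/N$. Then, independently for each block, choose $w^l$ uniformly and run the procedure above on the resulting polyhedron. Fail if any block fails. A given candidate of case $i$ is returned with probability at least

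$$
\frac78\cdot\frac{N_i}N\cdot\frac1{N_i}\Bigl(1+\frac1{2r}\Bigr)^{-r}\ge\frac7{8\sqrt{\mathrm e}\,N}>\frac1{2N}.\qquad∎
$$

The deterministic construction needs a small family of sets that meets every interval in (7). Such families are known as cover-free families or lopsided universal sets [3]. We need each member to be computable from its index in time polynomial in $m$, so we prove a version with this property. The idea of splitting the ground set follows Naor, Schulman and Srinivasan [14]. We use the fact that $\mathbb F_{2^R}$ can be constructed deterministically in time polynomial in $R$ [19].

**Lemma 4.** *Let $m>d\ge2$ and $L=\log\binom{n+k}k$. There is a map $\Gamma$ from words of length $L+O(\sqrt{L\log m})$ to subsets of $[m]$, computable in time polynomial in $m$, with the following property. Whenever $K\subseteq A\subseteq[m]$, $|K|=k$ and $|A|=d$, some word $z$ satisfies $K\subseteq\Gamma(z)\subseteq A$.*

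*Proof.* We have $L\ge1$ and $m\le2(n+k)\le2^{L+1}$, so $\log m\le2L$. Fix the integers

$$
E=\Bigl\lceil\sqrt{\lceil L\rceil\lceil\log m\rceil}\Bigr\rceil,\qquad R=E+3\lceil\log m\rceil+3 .
$$

Given $K$ and $A$, we construct a word and explain how $\Gamma$ reads it.

*Splitting.* Let $H=q\log\frac1q+(1-q)\log\frac1{1-q}$. By (6), $(n+k)H\le L+\log m$. Give weight $\log\frac1q$ to each element of $K$, weight $\log\frac1{1-q}$ to each element outside $A$, and weight $H$ to each element of $A\setminus K$. Each weight is at most $\log m$, and the total is $mH\le6L$.

Scan $[m]$ and close the current interval whenever its weight reaches $E$. This gives at most $\min(m,1+6L/E)$ nonempty intervals, each of weight at most $E+\log m$.

*One interval.* For an interval $I$, call $S\subseteq I$ *good* if $K\cap I\subseteq S\subseteq A$. Let $c_I$ be the total weight of the elements of $I$ that lie in $K$ or outside $A$. Then $\sum_Ic_I=(n+k)H$. Put

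$$
\nu=|I\cap(A\setminus K)|,\qquad j=\lfloor(\nu+1)q\rfloor,\qquad s_I=|K\cap I|+j,\qquad C_I=\binom{|I|}{s_I}.
$$

The integer $j$ is a mode of the binomial distribution with parameters $\nu$ and $q$, and $|j-\nu q|\le1$.

Include each element of $I$ in a set independently with probability $q$. This set is good and has size $s_I$ with probability at least $2^{-c_I}/m$. Conditioned on its size it is uniform. Hence at least a fraction $2^{-c_I}/m$ of the $s_I$-subsets of $I$ are good. Moreover, $C_Iq^{s_I}(1-q)^{|I|-s_I}\le1$ gives

$$
\log C_I\le c_I+\nu H+(j-\nu q)\log\tfrac{1-q}q\le E+2\log m\le R .
$$

Read an element of $\mathbb F_{2^R}$ as an $R$-bit integer, reduce it modulo $C_I$, and take the $s_I$-subset of $I$ with that lexicographic rank. A uniform field element gives each subset with probability at least $1/(2C_I)$. It therefore gives a good subset with probability at least $2^{-c_I}/(2m)$.

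*One hash function for all intervals.* Let $\ell_I=\lceil c_I+\log(4m^2)\rceil\le R$. For independent uniform $\alpha,\alpha'\in\mathbb F_{2^R}$, the elements $\alpha z+\alpha'$, with $z\in\{0,1\}^{\ell_I}$ padded by zeros, are uniform and pairwise independent. The expected number of them that give good subsets is at least $2m$. By Chebyshev's inequality, the probability that none does is at most $1/(2m)$. There are at most $m$ intervals, so some pair $(\alpha,\alpha')$ admits a good index $z_I$ for every $I$.

The word lists $\alpha$, $\alpha'$ and, for each interval in order, $|I|$, $s_I$, $\ell_I$ and $z_I$. Its length is at most

$$
2R+\sum_I\bigl(c_I+O(\log m)\bigr)\le L+O\bigl(E+(1+L/E)\log m\bigr)=L+O(\sqrt{L\log m}).
$$

Pad it to a common length obeying this bound. The map $\Gamma$ reconstructs the subsets from these data and returns their union. On malformed words it returns $\emptyset$. ∎

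We can now prove the main result.

**Proposition 2 (Compact minimization of case functions).** *Let $f$ be a case function as in Section 3.1, and let $m=\max_{i,l}m_{il}$. The following statements hold for $\hat g$, and hence for $g$ if $g>-\infty$ everywhere.*

*(a) There is a formulation of polynomial size with at most $\log N+\log(\log N+3)+2$ binary variables.*

*(b) Given an integer $\kappa\ge1$, a randomized algorithm constructs a system with at most $\log N+\log(\log N+\kappa+2)+2$ binary variables, in time polynomial in $\kappa$ and the input size. With probability at least $1-2^{-\kappa}$, the system is a formulation of $\hat g$. It always formulates a function that is at least $\hat g$.*

*(c) A deterministic polynomial-time algorithm constructs a formulation with $\log N+O(\sqrt{r\log N\log m})$ binary variables.*

*Proof.* Part (a) follows from (b) with $\kappa=1$. By Lemma 1, it suffices to construct decoders.

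(b) Put

$$
\Lambda=\lceil\log N\rceil+\kappa+1,\qquad\beta=\lceil\log(2N\Lambda)\rceil,\qquad W=2^\beta,\qquad J=30\Lambda .
$$

This $\beta$ satisfies the stated bound. Let the sampler of Lemma 3 read $R$ bits, padded so that $R\ge\beta$. Choose a uniformly random polynomial $\psi$ of degree less than $J$ over $\mathbb F_{2^R}$. On input $z\in\{0,1\}^\beta$, viewed as a field element, the decoder runs the sampler with the bits of $\psi(z)$. This decoder has polynomial size. The values $\psi(z)$ are uniform and $J$-wise independent.

Fix a candidate. By Lemma 3, we can choose a set $G$ of exactly $\lceil2^R/(2N)\rceil$ strings on which the sampler returns it. The density $\varepsilon$ of $G$ lies in $[1/(2N),1/N]$, so $\Lambda\le W\varepsilon\le4\Lambda$. Since $J$ is even, the Bonferroni inequalities give

$$
\Pr[\psi(z)\notin G\text{ for all }z]\le\sum_{j=0}^J(-1)^j\binom Wj\varepsilon^j\le(1-\varepsilon)^W+\binom WJ\varepsilon^J .
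$$

The second step applies the Bonferroni inequality of odd order $J-1$ to $W$ fully independent events. The right-hand side is at most

$$
\mathrm e^{-\Lambda}+(4\mathrm e\Lambda/J)^J\le\mathrm e^{-\Lambda}+\mathrm e^{-J}\le2\mathrm e^{-\Lambda}\le2^{-\kappa}/N .
$$

By Lemma 2(c) there are at most $N$ candidates. So the decoder is complete with probability at least $1-2^{-\kappa}$.

(c) A word for case $i$ contains, for each block $l$, the bits $w^l$, a sign $\sigma$, and an argument $z$ for the map $\Gamma$ of Lemma 4 with parameters $(m_{il},d_l)$. The decoder obtains $v^l$ from $\mathrm{LP}(\sigma,\Gamma(z))$. If $d_l=1$, it omits $z$ and uses $S=\emptyset$. By Lemmas 2(b) and 4, every candidate of case $i$ is obtained.

Let $L_{il}=\log\Phi(m_{il},d_l)\ge1$. The length $\beta_i$ of these words satisfies

$$
\beta_i\le\sum_l\Bigl(p_l+L_{il}+O\bigl(\sqrt{L_{il}\log m}\bigr)\Bigr)\le\log N_i+O\bigl(\sqrt{r\log N\log m}\bigr),
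$$

by Cauchy–Schwarz and $\sum_lL_{il}\le\log N$. Number the words of all cases consecutively, and fail on unused numbers. This gives a complete decoder with $\lceil\log\sum_i2^{\beta_i}\rceil$ inputs, which is within the stated bound. ∎

**Corollary 1.** *A rational DBLP (1) with $m>d\ge1$ and finite optimal value is equivalent to a polynomial-size MILP with*

$$
p_x+\log N+\log\log N+O(1)
$$

*binary variables, where $N=2^p\Phi(m,d)$. The optimal values agree, and an optimal MILP solution gives an optimal solution of (1) in polynomial time. The feasible sets need not be bounded. Such a MILP can be constructed in randomized polynomial time, with success probability at least $1-1/N$. A deterministic polynomial-time construction uses $p_x+\log N+O(\sqrt{\log N\log m})$ binary variables.*

*Proof.* Fix $y$ and the binary coordinates of $x$. The remaining coordinates of $x$ can be moved to a vertex without increasing the objective, since $x\ge0$ and the objective is bounded below. By Cramer's rule, all such vertices lie in a box that can be computed in polynomial time. Restricting $x$ to this box preserves the optimal value.

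Let $X_1$ be the intersection of the box with the relaxation of $\mathcal X$. Apply Proposition 2(b) with $\kappa=\lceil\log N\rceil$, or Proposition 2(c). Restore the $p_x$ integrality constraints and minimize $t$. On $\mathcal X\cap X_1$ we have $g>-\infty$, so $\hat g=g$ there. The decoder recovers $y$ from the optimal binary vector. ∎

The same proof applies to a disjoint multilinear program with finite optimal value and $r$ eliminated blocks. In that case $N=\prod_l2^{p_l}\Phi(m_l,d_l)$. The randomized overhead is still $\log\log N+O(1)$, and the deterministic overhead is $O(\sqrt{r\log N\log m})$.

## 5 Worst-Case Analysis

The term $\log N$ cannot be lowered for any choice of the parameters. The proof uses the parity argument of the midpoint lemma of Lubin, Vielma and Zadik [12].

**Proposition 3 (Lower bound).** *For all $s$, $r$, $p_l$ and $m_{il}>d_l\ge1$, there is a case function with bilinear values and bounded sets $Y_i$ such that every formulation of $g$ has at least $\lceil\log N\rceil$ integer variables. This remains true if $\mathcal R$ may be any convex set and $z$ may range over $\mathbb Z^\beta$. For $s=r=1$, the instance can be taken to be a DBLP, and $g$ has exactly $N$ linear pieces.*

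*Proof.* For $d_l\ge2$, let $P_{il}$ be a rational polar of the cyclic $d_l$-polytope with $m_{il}$ vertices. It is simple, and it has $m_{il}$ facets and $\Phi(m_{il},d_l)$ vertices [13]. For $d_l=1$, take a segment and add redundant rows. After an affine change of coordinates, $d_l$ of the rows are the sign constraints.

Let $n_y$ be the length of $y$, write $x=(x_0,x')$, and set

$$
Y_{il}=P_{il}\times\{0,1\}^{p_l},\qquad X_i=\{3^{-i}\}\times[0,2]^{n_y},\qquad f_i(x,y)=(x'-\mathbf 1)^\top y .
$$

The candidates of case $i$ are the $N_i$ vertices of $\operatorname{conv}Y_i$. Each is the unique minimizer of $f_i(x,\cdot)$ on a nonempty relatively open subset of $X_i$. This proves the claim about linear pieces. Choose one such $x$ for each candidate, and consider the resulting $N$ points $(x,g(x))$.

No two of these points have their midpoint in the epigraph of $g$. For points from different cases, the first coordinate of the midpoint is not a power of $1/3$, so $g$ is infinite there. For points $x,\tilde x$ from the same case $i$, no $y\in Y_i$ is optimal for both. Since $Y_i$ is compact,

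$$
g\Bigl(\frac{x+\tilde x}2\Bigr)=\min_{y\in Y_i}\frac{f_i(x,y)+f_i(\tilde x,y)}2>\frac{g(x)+g(\tilde x)}2 .
$$

Lift the $N$ points to a formulation with $\beta$ integer variables. If $2^\beta<N$, two lifts have integer vectors that agree modulo two. Their midpoint lies in $\mathcal R$ and has an integral $z$, which is a contradiction. ∎

By Propositions 2 and 3, the worst-case number of binary variables in a polynomial-size formulation of $g$ lies between

$$
\lceil\log N\rceil\qquad\text{and}\qquad\log N+\log(\log N+3)+2 .
$$

Thus exponential size, convex nonlinear constraints and general integer variables together save at most $\log\log N+O(1)$ integer variables in the worst case. On the DBLPs of Proposition 3, any case statement or decision diagram for $g$ with affine leaves has at least $N$ leaves. This applies to the output of SVE under every elimination order.

The lower bound concerns formulations of $g$, the object computed in [11]. It makes no claim about reductions that preserve only the optimal value.

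## 6 Conclusion and Future Work

Eliminating a block of a DBLP over a bounded domain of retained variables does not require listing the linear pieces of the result. A polynomial-size formulation needs only slightly more binary variables than it takes to number the largest possible set of pieces. The same holds for explicitly listed case functions and for multilinear objectives.

Two questions remain open: whether the additive term $\log\log N$ can be replaced by a constant, and whether it can be attained deterministically. Our results are theoretical, and we report no experiments. The formulations of Proposition 2 contain circuits for linear programming and are unlikely to be practical as written. System (5) is much smaller, and finding well-conditioned auxiliary objectives $h$ for it is the natural next step toward computation.

## References

1. Alon, N., Kalai, G.: A simple proof of the upper bound theorem. European Journal of Combinatorics **6**, 211–214 (1985)
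2. Audet, C., Hansen, P., Jaumard, B., Savard, G.: A symmetrical linear maxmin approach to disjoint bilinear programming. Mathematical Programming **85**, 573–592 (1999)
3. Bshouty, N.H., Gabizon, A.: Almost optimal cover-free families. arXiv:1507.07368 (2015)
4. Buchheim, C.: Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations. arXiv:2307.06639 (2023)
5. Cevallos, A., Weltge, S., Zenklusen, R.: Lifting linear extension complexity bounds to the mixed-integer setting. In: SODA (2018). arXiv:1712.02176
6. Clarkson, K.L.: A bound on local minima of arrangements that generalizes the upper bound theorem. Discrete & Computational Geometry **10**, 427–433 (1993)
7. Clarkson, K.L., Shor, P.W.: Applications of random sampling in computational geometry, II. Discrete & Computational Geometry **4**, 387–421 (1989)
8. Fortuny-Amat, J., McCarl, B.: A representation and economic interpretation of a two-level programming problem. Journal of the Operational Research Society **32**, 783–792 (1981)
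9. Frankl, P.: An extremal problem for two families of sets. European Journal of Combinatorics **3**, 125–127 (1982)
10. Gupte, A., Ahmed, S., Cheon, M.S., Dey, S.: Solving mixed integer bilinear problems using MILP formulations. SIAM Journal on Optimization **23**, 721–744 (2013)
11. Jeong, J., Sanner, S., Kumar, A.: A mixed-integer linear programming reduction of disjoint bilinear programs via symbolic variable elimination. In: CPAIOR (2023)
12. Lubin, M., Vielma, J.P., Zadik, I.: Mixed-integer convex representability. Mathematics of Operations Research **47** (2022). arXiv:1706.05135
13. McMullen, P.: The maximum numbers of faces of a convex polytope. Mathematika **17**, 179–184 (1970)
14. Naor, M., Schulman, L.J., Srinivasan, A.: Splitters and near-optimal derandomization. In: FOCS, pp. 182–191 (1995)
15. Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)
16. Seidel, R.: The upper bound theorem for polytopes: an easy proof of its asymptotic version. Computational Geometry **5**, 115–116 (1995)
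17. Vielma, J.P., Nemhauser, G.L.: Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. Mathematical Programming **128**, 49–72 (2011)
18. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. Journal of Computer and System Sciences **43**, 441–466 (1991)
19. Shoup, V.: New algorithms for finding irreducible polynomials over finite fields. Mathematics of Computation **54**, 435–447 (1990)
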